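# 1-norm optimality of block generalized inverses under scaling: all ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *generalized inverse* of a real matrix $A$ is any $H$ with $AHA=A$. It is *reflexive* when it has the least possible rank, $r:=\operatorname{rank}(A)$. Inverting an $r\times r$ submatrix gives a sparse reflexive generalized inverse, called a block solution. A best block solution is known to minimize the (vector) 1-norm when $r=1$, and when $r=2$ and $A$ is nonnegative. These hypotheses do not depend on the units of the rows and columns, although the 1-norm does. We ask which matrices have an optimal block solution in every choice of units, and we answer the question for generic matrices of every rank.

For symmetric block solutions, the answer is a sign condition on the principal and almost-principal minors of order $r-1$. Without symmetry, it is a sign condition on all minors of that order. For ah-symmetric generalized inverses, the rows of all column block solutions must lie, up to sign, in one orthant.

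Each condition is sufficient without any genericity assumption. It makes local search on the 1-norm exact, and it allows an optimal block to be found in polynomial time. In particular, every totally nonnegative matrix has a block solution of minimum 1-norm. Deciding whether a matrix has an optimal block in all units is coNP-hard.

## 1 Introduction

When a rank-deficient linear system must be solved for many right-hand sides, one wants a generalized inverse with low rank, few nonzeros and small entries. Block solutions have the first two properties by construction. This paper is about when they are also best possible for the third.

Throughout, $A\in\mathbb R^{m\times n}$ has rank $r\ge1$. The norms $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise. The submatrix with rows $S$ and columns $T$, both in increasing order, is $A[S,T]$. A colon stands for all indices, and $A[S]:=A[S,S]$. We write $S+l-k$ for $(S\cup\{l\})\setminus\{k\}$, $\mathrm{Id}$ for an identity matrix, and $e_i$ for a standard unit vector.

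Recall from [Pen] that the Moore–Penrose pseudoinverse $A^+$ is the only solution $H$ of
$$AHA=A,\qquad HAH=H,\qquad (AH)^\top=AH,\qquad (HA)^\top=HA .$$
A solution of the first equation is a *generalized inverse*, and its rank is at least $r$. It is *reflexive* if it also satisfies the second equation, which happens exactly when its rank is $r$ [Roh, Theorem 3.14]. It is *ah-symmetric* if it satisfies the third. The ah-symmetric generalized inverses are the solutions of $AH=AA^+$, and they solve least-squares problems.

If $A[S,T]$ is $r\times r$ and nonsingular, the *block solution* $H_{S,T}$ has $A[S,T]^{-1}$ in rows $T$ and columns $S$, and zeros elsewhere. Symmetric block solutions and column block solutions are recalled in §2 and §3. A solution of any of these types is a *local minimizer* if exchanging one index in one of its defining sets cannot give a solution of the same type with smaller 1-norm.

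Let $L$ and $R$ be nonsingular diagonal matrices. The map $H\mapsto R^{-1}HL^{-1}$ is a bijection from the generalized inverses of $A$ to those of $LAR$. It preserves reflexivity and block structure. It preserves symmetry if $L=R$, and ah-symmetry if $L=\mathrm{Id}$. So changing units amounts to minimizing a weighted norm $\sum_{j,i}u_jv_i|H_{ji}|$ with positive weights, and changing the signs of rows and columns has no effect on the norm. Our question is:

> For which matrices is a block solution optimal, whatever the units?

**Previous work:** Fampa and Lee [FL18] introduced block solutions. They proved that a best one has minimum 1-norm if $r=1$, or if $r=2$ and $A$ is nonnegative up to signs of rows and columns. They gave a nonnegative counterexample of rank three, and asked for conditions that work beyond rank two.

Xu, Fampa and Lee [XFL] proved the analogous results for symmetric block solutions, for $r=1$ and for nonnegative $A$ with $r=2$. They also treated column block solutions in ranks one and two, and they too left higher ranks open. For general $r$, determinant-based local search gives approximation ratios of about $r^2$, or $r$ for column blocks [FL18, XFLP]. Local search on the 1-norm itself can do badly [XFLP]. More recent work treats the 2,1-norm [PFLX], computation for sparse symmetric matrices [MFL], and supports with extra rows [FL26]. We know of no earlier extension of the exact theorems to $r\ge3$, and of no earlier study of the question above.

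**Main contributions:** We answer the question for symmetric block solutions in §2, for column block solutions in §3, and for unrestricted block solutions in §4. In each setting we give a sign condition with two properties.

1. If it holds, then in all units every local minimizer is optimal, even against competitors that are not reflexive.
2. If it fails, and $A$ is generic and has more than one block, then in some units every block solution is beaten by a reflexive generalized inverse of the required symmetry type.

The conditions are automatic for $r=1$. For $r=2$, those of §2 and §4 say that $A$ is nonnegative up to signs. Thus the entries of $A$ matter in rank two because they are its minors of order $r-1$. In §5 we treat totally nonnegative matrices and computation, and we show that positivity of the minors of all other orders does not suffice.

Our lower bounds come from rank-one solutions of the dual linear programs. If $z=A^\top p$ and $y=Aq$, then $z^\top Hy=p^\top Aq$ for every generalized inverse $H$. In the ah-symmetric setting $y$ may be arbitrary, because $z^\top Hy=p^\top AA^+y$. We call such a pair $(y,z)$ a *certificate* for $H^*$ if
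$$\|y\|_{\max}\le1,\qquad \|z\|_{\max}\le 1,\qquad z^\top H^*y=\|H^*\|_1 .$$
A certificate proves optimality, since $\|H\|_1\ge z^\top Hy=\|H^*\|_1$ for every competitor $H$.

The plan of deducing dual feasibility from a comparison with neighboring blocks is that of [FL18, XFL]. For totally positive matrices, our certificates are the alternating vectors of Chebyshev approximation; see [MP, Pin] for related extremal problems.

## 2 Symmetric

In this section $A$ is symmetric. We use the following construction.

**Theorem 1** ([XFLP]). *If $A[S]$ is $r\times r$ and nonsingular, then the symmetric block solution $H_S:=H_{S,S}$ is a symmetric reflexive generalized inverse of $A$.*

Our condition involves only principal and almost-principal minors. The empty minor is $1$.

> **(S)** There are signs $\varepsilon$ and $\sigma(I)$, one for each $(r-1)$-set $I$, such that
> $$\varepsilon\,\sigma(I)\sigma(J)\det A[I,J]\ge0\qquad\text{whenever } |I|=|J|=r-1,\ |I\cup J|\le r .$$

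It is invariant under $A\mapsto\pm DAD$ for nonsingular diagonal $D$.

We will use (S) in a geometric form. Write $A=XG^{-1}X^\top$, where $X\in\mathbb R^{n\times r}$ has rows $x_i^\top$ and $G$ is symmetric and nonsingular. Then $AHA=A$ is equivalent to $X^\top HX=G$. Call $S$ a *basis* if $(x_i)_{i\in S}$ is a basis of $\mathbb R^r$. For an $r$-set $S$, this is equivalent to nonsingularity of $A[S]$. If $(\xi_i)_{i\in S}$ is the dual basis, then
$$(H_S)_{ij}=\xi_i^\top G\xi_j\qquad(i,j\in S).$$

For an $(r-1)$-set $I$, define the normal vector $n_I$ by $n_I^\top x=\det\begin{bmatrix}X[I,:]\\ x^\top\end{bmatrix}$. The Cauchy–Binet and adjugate formulas give
$$\det A[I,J]=n_I^\top Gn_J/\det G. \tag{1}$$
So (S) says that, after replacing $(A,G)$ by $(-A,-G)$ if necessary, we can choose $\nu_I\in\{n_I,-n_I\}$ with
$$\nu_I^\top G\nu_J\ge0\qquad\text{whenever }|I\cup J|\le r. \tag{2}$$

### 2.1 Sufficiency

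We first show that the normals in (2) are consistently oriented around each subspace of codimension two. Consistency of this kind is familiar from Las Vergnas's criterion for extensions of oriented matroids (see [BLSWZ, §7.1]), but we need none of that theory.

**Lemma 2.** *Assume (2). Let $|F|=r-2$, and suppose that $F+a+b$, $F+a+c$ and $F+b+c$ are bases. Then no combination of $\nu_{F+a},\nu_{F+b},\nu_{F+c}$ with three positive coefficients is zero.*

*Proof.* Suppose that $v_a+v_b+v_c=0$, where $v_i$ is a positive multiple of $\nu_{F+i}$. The nine numbers $v_i^\top Gv_j$ are nonnegative and sum to zero, so they all vanish. The vectors $v_a,v_b$ span the orthogonal complement of $\{x_f:f\in F\}$. Hence
$$Gv_i=\sum_{f\in F}\mu_{if}x_f\quad(i=a,b,c),\qquad \mu_{af}+\mu_{bf}+\mu_{cf}=0 .$$

Fix $f\in F$, and let $J:=F-f+a+b$. By (2), for $i=a,b$ we have
$$0\le\nu_J^\top Gv_i=\mu_{if}\,\nu_J^\top x_f .$$
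Because $J+f$ is a basis, $\nu_J^\top x_f\neq0$. So $\mu_{af}\mu_{bf}\ge0$, and the same holds for the other two pairs. Three numbers with zero sum and nonnegative pairwise products are all zero. Thus $Gv_a=0$, which is impossible because $G$ is nonsingular. ∎

**Theorem 3.** *Let $A$ be any symmetric matrix satisfying (S). If $H_S$ is a local minimizer among symmetric block solutions, then it has a certificate $(\pm z,z)$. In particular, $H_S$ has minimum 1-norm among all generalized inverses of $A$.*

*Proof.* We may assume (2). Changing the sign of a vector $x_i$ changes each $n_I$ at most in sign, so we can keep the same vectors $\nu_I$. For $i\in S$, the vector $\nu_{S-i}$ is a nonzero multiple of $\xi_i$. By changing signs of the $x_i$, we make all these multiples positive. Then $h_{ij}:=\xi_i^\top G\xi_j\ge0$ for $i,j\in S$.

Let $w:=\sum_{i\in S}\xi_i$ and $z:=Xw$. Then $z$ is in the range of $A$, it equals $1$ on $S$, and
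$$z^\top H_Sz=w^\top Gw=\|H_S\|_1 .$$
It remains to prove that $|z_l|\le1$ for $l\notin S$. Suppose that this fails for some $l$. After changing the sign of $x_l$ if necessary, $z_l>1$. Write $x_l=\sum_{i\in S}\lambda_ix_i$, so that $\sum_i\lambda_i=z_l$. The set $P:=\{i\in S:\lambda_i>0\}$ is nonempty. We will find an improving exchange.

*Step 1: the leaving index.* For distinct $i,k\in P$, the vector $\nu_{S+l-i-k}$ is a nonzero multiple of
$$\eta_{ik}:=\xi_i/\lambda_i-\xi_k/\lambda_k=-\eta_{ki}.$$
Draw an arc $i\to k$ if the multiple is positive. This defines a tournament on $P$. Because $\eta_{ij}+\eta_{jk}+\eta_{ki}=0$, a directed triangle would contradict Lemma 2 with $F=S+l-i-j-k$. So the tournament is transitive, and some $k\in P$ has $i\to k$ for all $i\in P-k$.

The set $S':=S+l-k$ is a basis, with dual basis
$$\xi'_l=\xi_k/\lambda_k,\qquad \xi'_i=\xi_i-(\lambda_i/\lambda_k)\xi_k\quad(i\in S-k).$$

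*Step 2: the new block is nonnegative.* Let $h'_{ij}:=\xi_i'^\top G\xi'_j$. Call $i\in S'$ *good* if $\nu_{S'-i}$ is a positive multiple of $\xi_i'$. By (2), $h'_{ij}\ge0$ when $i$ and $j$ are both good. The following indices are good.

- The index $l$, because $S'-l=S-k$.
- Each $i\in P-k$, because $\xi_i'=\lambda_i\eta_{ik}$ and $i\to k$.
- Each $i$ with $\lambda_i<0$. Here $\xi_i'$ is a positive combination of $\nu_{S-i}$ and $\nu_{S-k}$, and Lemma 2 applies with $F=S-i-k$ and $\{a,b,c\}=\{i,k,l\}$.
- Each $i$ with $\lambda_i=0$ and $h_{ik}>0$. Here $h'_{il}=h_{ik}/\lambda_k>0$ and $l$ is good, so (2) forces $i$ to be good.

Any remaining index $i$ has $\lambda_i=0=h_{ik}$. Then $h'_{il}=0$, and $h'_{ij}=h_{ij}\ge0$ for $j\in S-k$. Therefore $H_{S'}\ge0$.

*Step 3: the norm decreases.* We have $w':=\sum_{i\in S'}\xi_i'=w-\theta\xi_k$, where $\theta:=(z_l-1)/\lambda_k>0$. Hence
$$\|H_S\|_1-\|H_{S'}\|_1=(w-w')^\top G(w+w')=\theta\Big(\sum_{j\in S}h_{kj}+\lambda_k\sum_{j\in S'}h'_{lj}\Big).$$
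A nonsingular nonnegative matrix has positive row sums, so this difference is positive. That contradicts local minimality. ∎

For $r=1$, and for $r=2$ with $A\ge0$, Theorem 3 gives the two symmetric theorems of [XFL].

### 2.2 Necessity

Call a rank-$r$ matrix *generic* if none of its minors of order $r-1$ or $r$ is zero.

**Theorem 4.** *Let $A$ be symmetric and generic, with $2\le r<n$. Suppose that for every positive diagonal $D$, some symmetric block solution of $DAD$ has minimum 1-norm among the symmetric reflexive generalized inverses of $DAD$. Then $A$ satisfies (S).*

*Proof.* The hypothesis says that for every $u>0$, some $H_S$ minimizes $\sum u_iu_j|H_{ij}|$ over the symmetric reflexive generalized inverses of $A$. In Steps 1–3 we orient the normals within a fixed $(r+1)$-set $K$. In Step 4 we combine these orientations.

The linear dependence among $(x_i)_{i\in K}$ has no zero coefficient. Rescaling the $x_i$ by nonzero numbers preserves the hypothesis and the lines spanned by the $n_I$. So in Steps 1–3 we may assume that $\sum_{i\in K}x_i=0$.

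For $i,k\in K$, let $v_{ik}$ be the vector with $x_j^\top v_{ik}=\delta_{ij}-\delta_{kj}$ for all $j\in K$. Then $v_{ik}=-v_{ki}=v_{ij}+v_{jk}$. The family $(v_{ik})_{i\in K-k}$ is the dual basis of $K-k$, and for $i\ne k$ the vector $v_{ik}$ is a nonzero multiple of $n_{K-i-k}$. For $i,j\in K-k$, put
$$g^k_{ij}:=v_{ik}^\top Gv_{jk}=(H_{K-k})_{ij},\qquad s^k_{ij}:=\operatorname{sign}g^k_{ij},\qquad d_{ik}:=g^k_{ii}=d_{ki}.$$
These numbers are nonzero by genericity. For distinct $a,b,k\in K$, bilinearity gives
$$d_{ab}=d_{ak}+d_{bk}-2g^k_{ab},\qquad g^k_{ab}+g^a_{kb}=d_{ak}. \tag{3}$$

*Step 1: a first-order condition.* Fix positive weights on $K$, and let the other weights grow. The weighted norm of every $H_S$ with $S\not\subseteq K$ tends to infinity. So eventually $H_{K-k}$ is optimal for some $k\in K$.

Let $c$ be the indicator vector of $K$, so that $Ac=0$. Given $i\in K-k$, choose $p$ with $H_{K-k}\,p=e_i$. The matrix
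$$(\mathrm{Id}+tcp^\top)H_{K-k}(\mathrm{Id}+tpc^\top)=H_{K-k}+t(ce_i^\top+e_ic^\top)+O(t^2)$$
is a symmetric generalized inverse of rank at most $r$, so it is reflexive. Its weighted norm, minus that of $H_{K-k}$, is
$$2u_i\Big(t\sum_{j\in K-k}s^k_{ij}u_j+|t|\,u_k\Big)+O(t^2).$$
Optimality therefore implies
$$\Big|\sum_{j\in K-k}s^k_{ij}u_j\Big|\le u_k\qquad\text{for all } i\in K-k. \tag{4}$$
So every positive $u\in\mathbb R^K$ satisfies (4) for some $k$. A finite union of closed sets is closed, so the same holds for every $u\ge0$.

*Step 2: triples.* Let $u$ be the indicator vector of three elements of $K$. The index $k$ in (4) is one of the three, since otherwise the left side is odd and the right side is zero. If $a,b$ are the other two, then (4) gives
$$s^k_{ia}=-s^k_{ib}\qquad\text{for all } i\in K-k. \tag{5}$$
In particular $s^k_{aa}=-s^k_{ab}=s^k_{bb}$. By (3), the numbers $d_{ab},d_{ak},d_{bk}$ have the same sign. The triple was arbitrary, so all the $d_{ij}$ have one sign $\varepsilon_K$. Until the end of Step 3, we replace $G$ by $\varepsilon_KG$, so that they are positive.

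Say that $k$ *separates* $a$ and $b$ if $g^k_{ab}<0$. We have found a separating element in each triple, and by the second identity in (3) it is unique. Consequently, whenever $k$ separates $a$ and $b$, relation (5) holds and $d_{ab}>\max\{d_{ak},d_{bk}\}$.

*Step 3: a linear order.* Choose $o,o'\in K$ with $d_{oo'}$ maximal. Then $o$ separates no pair. Indeed, if it separated $a$ and $b$, then by (5) with $i=o'$ it would separate $o'$ from one of them. That would contradict maximality.

Put $\rho_o:=0$ and $\rho_i:=d_{oi}$ for $i\ne o$. In a triple $\{o,j,k\}$, either $k$ is the separating element and $\rho_j>\rho_k$, or $j$ is the separating element and $\rho_k>\rho_j$. So the $\rho_i$ are distinct, and
$$s^k_{oj}=-\operatorname{sign}(\rho_j-\rho_k)\qquad(k\ne o,\ j\in K-k).$$

For $k\neq o$ we also have $s^k_{ij}=s^k_{oi}s^k_{oj}$. To see this, note that $s^k_{ij}=-1$ implies $s^k_{oi}=-s^k_{oj}$, by (5). Conversely, if $s^k_{oi}=-1$ and $s^k_{oj}=1$, then (5) for the pair $o,i$ gives $s^k_{ji}=-s^k_{jo}=-1$. Therefore
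$$s^k_{ij}=\operatorname{sign}(\rho_i-\rho_k)\operatorname{sign}(\rho_j-\rho_k). \tag{6}$$
This holds for $k=o$ as well, because $o$ separates no pair.

Orient the normal of $K-i-k$ along $\operatorname{sign}(\rho_i-\rho_k)\,v_{ik}$, an expression that is symmetric in $i$ and $k$. Two $(r-1)$-sets $I,J\subseteq K$ with $|I\cup J|\le r$ omit a common element $k$. So by (6), in terms of the original $G$, the oriented normals satisfy
$$\varepsilon_K\,\nu_I^\top G\nu_J>0. \tag{7}$$

*Step 4: combining the orientations.* Let $\Gamma$ be the graph on all $(r-1)$-sets in which $I$ and $J$ are adjacent when $|I\cup J|=r$. It is connected. Each of its edges and triangles lies within some $(r+1)$-set $K$. By (7), all the numbers $n_I^\top Gn_I$ therefore have one sign $\varepsilon$. Label each edge $IJ$ with the sign of $\varepsilon\,n_I^\top Gn_J$. Again by (7), the three labels on any triangle have product $1$.

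We need vertex signs $\sigma$ such that each edge $IJ$ has label $\sigma(I)\sigma(J)$; this is balance in the sense of [Har]. Process the sets $I$ in increasing order of the sum of their elements. The earlier neighbors of $I$ are the sets $I-a+b$ with $a\in I$, $b\notin I$ and $b<a$. If there are none, choose $\sigma(I)$ freely. Otherwise they induce a connected subgraph: one can first change $a$ to the largest element of $I$, and then change $b$ to the smallest element outside $I$.

Each earlier neighbor prescribes a value for $\sigma(I)$. By the triangle property, adjacent earlier neighbors prescribe the same value. So they all do, and the signs exist. By (1), condition (S) holds. ∎

**Remark 5.** Genericity cannot simply be dropped. The rank-two matrix
$$\begin{bmatrix}1&1&1\\1&-1&-1\\1&-1&-1\end{bmatrix}$$
violates (S), because its diagonal has both signs. Take any generalized inverse, and merge rows and columns 2 and 3 by adding them onto the index of smaller weight. The result is a symmetric block solution, and its weighted norm is no larger.

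## 3 ah-symmetric

Now $A$ is an arbitrary matrix, and only its columns are scaled. The relevant construction is the following.

**Theorem 6** ([XFLP]). *Let $T$ index $r$ independent columns of $A$. The column block solution $\hat H_T$, which has $A[:,T]^+$ in rows $T$ and zeros elsewhere, is an ah-symmetric reflexive generalized inverse of $A$.*

Here our condition is:

> **(C)** There is a closed orthant $O\subseteq\mathbb R^m$ such that every row of every column block solution lies in $O\cup(-O)$.

Up to scalar factors, the nonzero rows in question are the vectors in the range of $A$ that are orthogonal to $r-1$ independent columns. So (C) is invariant under column scaling, and it always holds for $r=1$.

Consider the two rank-two examples in [XFL, §3.2]:
$$\begin{bmatrix}1&3&8\\2&2&8\\3&1&8\end{bmatrix},\qquad \begin{bmatrix}2&3&1&5\\2&3&1&5\\2&5&2&7\end{bmatrix}.$$
The first has no optimal column block solution. Multiples of $(4,1,-2)$ and $(-2,1,4)$ occur as rows, so (C) fails. For the second, every nonzero row has sign vector $\pm(1,1,-1)$, so (C) holds.

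### 3.1 Sufficiency

Under (C), one basis is optimal for all the columns of $H$ at once, much as in Leontief substitution systems [Vei].

**Theorem 7.** *Let $A$ be any matrix satisfying (C), and let $y\in\{\pm1\}^m$ be the sign vector of $O$. If $\hat H_T$ is a local minimizer among column block solutions, then it has a certificate $(y,z)$ with $z_j=\operatorname{sign}(\hat H_Ty)_j$ for $j\in T$. In particular, $\hat H_T$ has minimum 1-norm among all ah-symmetric generalized inverses of $A$.*

*Proof.* Consider the problem
$$\min\{\|x\|_1: Ax=AA^+y\}.$$
Write it as a standard-form linear program, by splitting $x$ into positive and negative parts and deleting redundant equations. Its basic feasible solutions correspond to the vectors $\hat H_{T'}y$, where $T'$ ranges over the column bases of $A$.

By (C), the absolute value of $(\hat H_{T'}y)_j$ is the 1-norm of row $j$ of $\hat H_{T'}$. So each basic feasible solution has exactly $r$ nonzeros, and its objective value is $\|\hat H_{T'}\|_1$.

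The linear program is thus nondegenerate and bounded. If the basis for $T$ were not dual feasible, a simplex pivot would exchange one index of $T$ and strictly decrease the objective. So this basis is dual feasible. That is, some $z=A^\top p$ has $\|z\|_{\max}\le1$ and $z_j=\operatorname{sign}(\hat H_Ty)_j$ for $j\in T$. Finally, $z^\top\hat H_Ty=\|\hat H_Ty\|_1=\|\hat H_T\|_1$. ∎

### 3.2 Necessity

In this setting, genericity takes the form of the first hypothesis below.

**Theorem 8.** *Let $2\le r<n$. Suppose that for every $r$-set $T$, the matrix $A[:,T]$ has rank $r$ and $A[:,T]^+$ has no zero entry. Suppose also that for every positive diagonal $D$, some column block solution of $AD$ has minimum 1-norm among the ah-symmetric reflexive generalized inverses of $AD$. Then $A$ satisfies (C).*

*Proof.* Let $V$ be the range of $A$, and let $\Pi:=AA^+$ be the orthogonal projection onto $V$. Fix an $(r+1)$-set $K$. After a nonsingular column scaling, we may assume that the columns indexed by $K$ sum to zero.

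Let $q_j^\top$, for $j\in K$, be the rows of some column block solution supported in $K$. Then each $q_j$ lies in $V$. For $v\in V$, let $H(v)$ have rows $(q_j-v)^\top$ for $j\in K$, and zero rows elsewhere. We have $AH(v)=\Pi$ and $\operatorname{rank}H(v)\le r$, so $H(v)$ is an ah-symmetric reflexive generalized inverse. Moreover $H(q_k)=\hat H_{K-k}$. In particular, $q_j-q_k$ has no zero entry when $j\ne k$.

Put large weights on the rows outside $K$. The hypothesis then shows that for every positive $u\in\mathbb R^K$, the convex function
$$f_u(v):=\sum_{j\in K}u_j\|q_j-v\|_1$$
attains its minimum over $V$ at one of the points $q_k$.

Fix $k\in K$. The set of $u>0$ for which $q_k$ is a minimizer is defined by the nontrivial linear inequalities $f_u(q_k)\le f_u(q_l)$, for $l\in K-k$. It contains all positive $u$ near $e_k$, and no $u$ near $e_l$ for $l\ne k$. So it has a facet that meets the open positive orthant. Hence there are $l\neq k$ and a nonempty relatively open subset $\Omega$ of a hyperplane of $\mathbb R^K$ such that every $u\in\Omega$ is positive and makes both $q_k$ and $q_l$ minimizers.

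For $u\in\Omega$, the function $f_u$ is constant on the segment $[q_k,q_l]$. So each of its convex summands $u_j|(q_j-v)_i|$ is affine on this segment. Let $\bar v$ be the midpoint. For $j\notin\{k,l\}$, each entry of $q_j-v$ is nonzero at both ends of the segment, and therefore keeps its sign along it. It follows that, for every $j\in K$, the vector $s_j:=\operatorname{sign}(q_j-\bar v)$ has no zero entry, and
$$s_j=\operatorname{sign}(q_j-q_k)\qquad(j\in K-k).$$

The function $f_u$ is differentiable at its minimizer $\bar v$, so $\sum_{j\in K}u_j\Pi s_j=0$ for all $u\in\Omega$. Because $\Omega$ spans a hyperplane, the vectors $\Pi s_j$ span a space of dimension at most one. Also $\Pi s_l\ne0$, because $s_l^\top(q_l-\bar v)>0$. So we can write $\Pi s_j=\mu_j\Pi s_l$.

Taking the inner product of this equation with $q_l-\bar v\in V$ gives $|\mu_j|\le1$. Taking it with $q_j-\bar v$ gives
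$$\|q_j-\bar v\|_1=\mu_js_l^\top(q_j-\bar v).$$
As $q_j-\bar v$ has no zero entry, this forces $s_j=\mu_js_l=\pm s_l$.

Since $K$ and $k$ were arbitrary, the nonzero rows of any one column block solution have a common sign vector, up to sign. For distinct $k,k'\in K$, the solutions $\hat H_{K-k}$ and $\hat H_{K-k'}$ both have a row proportional to $(q_k-q_{k'})^\top$. So they have the same common sign vector, up to sign. Any two $r$-sets are joined by a sequence of exchanges, and (C) follows. ∎

## 4 Without symmetry

For the block solutions $H_{S,T}$ of [FL18], rows and columns are scaled independently, and all minors of order $r-1$ matter.

> **(B)** There are signs $\sigma(I)$ and $\tau(J)$ such that $\sigma(I)\tau(J)\det A[I,J]\ge0$ for all $(r-1)$-sets $I$ of rows and $J$ of columns.

**Theorem 9.**

*(i) Let $A$ be any matrix satisfying (B). Then every local minimizer among block solutions has a certificate, and so has minimum 1-norm among all generalized inverses of $A$.*

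*(ii) Let $A$ be generic, with $2\le r<\max\{m,n\}$. Suppose that for all positive diagonal $L$ and $R$, some block solution of $LAR$ has minimum 1-norm among the reflexive generalized inverses of $LAR$. Then $A$ satisfies (B).*

*Proof.* Let $S$ index $r$ independent rows. The generalized inverses of $A[S,:]$ are its right inverses, and all of them are ah-symmetric and reflexive. Padded with zero columns, they become reflexive generalized inverses of $A$. In this way the column block solutions of $A[S,:]$ become the matrices $H_{S,T}$. Let $\pi_S(i)$ denote the position of $i$ in $S$. Cramer's rule gives
$$(H_{S,T})_{ji}=(-1)^{\pi_S(i)+\pi_T(j)}\,\frac{\det A[S-i,T-j]}{\det A[S,T]} . \tag{8}$$

(i) Let $H_{S,T}$ be a local minimizer. For $i\in S$ and $j\in T$, define
$$\bar y_i:=(-1)^{\pi_S(i)}\sigma(S-i),\qquad \bar z_j:=(-1)^{\pi_T(j)}\tau(T-j)\operatorname{sign}\det A[S,T].$$
By (8), we have $\bar z_j(H_{S,T})_{ji}\bar y_i\ge0$. Applying (8) to the other blocks shows that $A[S,:]$ satisfies (C) with sign vector $\bar y$, and that $A[:,T]^\top$ satisfies (C) with sign vector $\bar z$.

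Apply Theorem 7 to both matrices. The first application extends $\bar z$ to a vector $z$ in the range of $A^\top$ with $\|z\|_{\max}\le1$. The second extends $\bar y$ to a vector $y$ in the range of $A$ with $\|y\|_{\max}\le1$. The pair $(y,z)$ is a certificate.

(ii) By transposing, we may assume that $n>r$. Fix an $r$-set $S$ of rows. Large weights on the columns of $H$ outside $S$ force an optimal block to use $S$. Hence $A[S,:]$ satisfies the hypotheses of Theorem 8, and so it satisfies (C).

By (8), the vectors $(\operatorname{sign}\det A[I,J])_J$, for the $(r-1)$-sets $I\subset S$, agree up to sign. Two $(r-1)$-sets that differ by one exchange lie in a common $S$. So these vectors agree up to sign for all $I$, which is (B). ∎

**Remark 10.** For generic symmetric matrices, (S) and (B) coincide in rank two, but not in rank three. The matrix
$$A:=\begin{bmatrix}12&22&18&8\\22&47&43&18\\18&43&47&22\\8&18&22&12\end{bmatrix}$$
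has kernel spanned by $(1,-1,1,-1)^\top$. Its minors of order two are positive, except for $\det A[\{1,2\},\{3,4\}]=\det A[\{3,4\},\{1,2\}]=-20$. So it is generic, and it satisfies (S) but not (B). Every $DAD$ has an optimal block solution, while some $LAR$ has none.

## 5 Consequences

### 5.1 Exact solutions

**Corollary 11.** *Suppose that the minors of $A$ of order $r-1$ are nonnegative, as they are when $A$ is totally nonnegative. Then some block solution has minimum 1-norm among all generalized inverses. If $A$ is symmetric, then some symmetric block solution does.*

This follows at once from Theorems 3 and 9. It covers, for example, Hankel moment matrices of finitely supported measures on $[0,\infty)$, and the kernel matrices $[(1+t_it_j)^{r-1}]$ with $0\le t_1<\dots<t_n$.

The conditions also hold well outside total nonnegativity. Let $A_0$ have rank $r-1$ and no zero minor of order $r-1$. These minors form a rank-one matrix, so every rank-$r$ matrix close enough to $A_0$ satisfies (B).

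An optimal block can be computed without knowing the signs in the condition.

**Proposition 12.** *Let $A$ be rational and satisfy (S), (C) or (B). Then an optimal block solution of the corresponding type can be found in time polynomial in the size of $A$.*

*Proof.* Give row $j$ of $H$ the weight $u_j:=1+\delta^j$, where $\delta>0$. Except in case (C), also give column $i$ the weight $1+\delta^i$. By Theorem 3, 7 or 9, some block solution has a certificate for the weighted problem. Let $T$ index its nonzero rows. After undoing the scaling, the certificate has $z$ in the range of $A^\top$, with $|z_j|\le u_j$ for all $j$ and equality on $T$.

For $l\notin T$ we have $z_l=\sum_{j\in T}\pm\lambda_ju_j$, where the $\lambda_j$ express column $l$ of $A$ in the columns $T$. With the signs held fixed, $u_l-z_l$ and $u_l+z_l$ are polynomials in $\delta$ whose coefficients are rational and of polynomial size. They are nonzero, because $\delta^l$ has coefficient $1$. The same holds for $y$ when the columns are weighted.

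By Cauchy's root bound, we can compute a rational $\delta_0>0$ of polynomial size such that no such polynomial, for any block and any signs, has a root in $(0,\delta_0]$. Take $\delta=\delta_0$. The certificate inequalities are then strict outside the block. So every optimal solution of the weighted linear program, in which reflexivity is not imposed, is supported on the block and therefore equals the block solution. Solving this linear program finds it.

The certificate inequalities persist as $\delta\downarrow0$. So the same block solution is optimal for the unweighted norm. ∎

The certificates also determine the distance from $A$ to the matrices of lower rank in the max-norm. In general this distance is NP-hard to compute, even for nonsingular matrices [PR].

**Corollary 13.** *Let $A$ satisfy (S) or (B), and let $\gamma$ be the minimum 1-norm of a generalized inverse of $A$. Then*
$$\min\{\|A-Z\|_{\max}:\operatorname{rank}Z<r\}=1/\gamma .$$

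*Proof.* Let $\tilde A:=A[S,T]$ be an optimal block, with certificate $y=Aq$, $z=A^\top p$. Then $p^\top Aq=\gamma$. Wedderburn's rank reduction $Z:=A-yz^\top/\gamma$ annihilates both $q$ and the kernel of $A$. So $\operatorname{rank}Z<r$, and $\|A-Z\|_{\max}\le1/\gamma$.

Conversely, let $\operatorname{rank}Z<r$, and put $E:=(A-Z)[S,T]$. Some $x\ne0$ satisfies $\tilde Ax=Ex$. Then $\|x\|_1=\|\tilde A^{-1}Ex\|_1\le\gamma\|E\|_{\max}\|x\|_1$. ∎

### 5.2 Other orders, and recognition

One construction gives two negative results. Take integers $0<t_1<\dots<t_n$ and $\beta$, and let $2\le r<n$. Let $X$ be the Vandermonde matrix with rows $(1,t_j,\dots,t_j^{r-1})$. All its minors are positive. Each normal $n_I$ is a positive multiple of the coefficient vector $\phi_I$ of the polynomial $\prod_{i\in I}(t-t_i)$. With $p:=\beta e_r+e_{r-1}$, we have
$$e_r^\top\phi_I=1,\qquad p^\top\phi_I=\alpha_I:=\beta-\sum_{i\in I}t_i .$$

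For an integer $M>\prod_j(1+t_j)^2$, define
$$G_\pm:=\mathrm{Id}+M(2pp^\top\pm e_re_r^\top),\qquad A_\pm:=XG_\pm^{-1}X^\top .$$
The matrices $G_\pm$ are nonsingular, because their determinants are $1$ modulo $M$. Since $|\phi_I^\top\phi_J|<M$ and $2\alpha_I\alpha_J\pm1$ is odd,
$$\operatorname{sign}(n_I^\top G_\pm n_J)=\operatorname{sign}(2\alpha_I\alpha_J\pm1)\neq0 . \tag{9}$$
By (1) and the positivity of the minors of $X$, both $A_+$ and $A_-$ are generic.

**Theorem 14.** *For every $r\ge2$, there is a positive semidefinite matrix of order $r+1$ and rank $r$ with the following properties. Its minors of orders $1,\dots,r-2$ and $r$ are all positive. None of its symmetric block solutions has minimum 1-norm among its symmetric reflexive generalized inverses.*

*Proof.* Take $n=r+1$, $t_j=j$ and $\beta=\sum_jt_j-4$. The matrix $G_+$ is positive definite. So $A_+$ is positive semidefinite, and its minors of order $r$ are positive. As $M\to\infty$, we have $G_+^{-1}\to\operatorname{diag}(1,\dots,1,0,0)$. By Cauchy–Binet, the minors of $A_+$ of order at most $r-2$ are positive for large $M$.

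The complements of $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ have pairwise unions of size $r$, and their values of $\alpha_I$ are $-1,0,1$. By (9), the three corresponding principal minors are positive, and exactly one of the three almost-principal minors is negative. So (S) fails. By Theorem 4, some $DA_+D$ with $D$ positive diagonal has the required properties. ∎

**Theorem 15.** *In each of the three settings, it is coNP-hard to decide whether a rational matrix has an optimal block solution under every scaling. This holds whether or not the competitors are required to be reflexive.*

*Proof.* It is NP-hard to decide whether some $r-1$ of the distinct positive integers $t_1,\dots,t_n$ sum to $\beta$. Indeed, Exact Cover by 3-Sets [GJ] reduces to this problem when each of its $n$ triples is encoded by its indicator vector, read in base $n+1$. The question is whether some $\alpha_I$ is zero. We may assume that $2\le r<n$, since the other cases can be settled by enumeration. The matrix $A_-$ can be computed in polynomial time.

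If no $\alpha_I$ is zero, then the sign in (9) is $\operatorname{sign}\alpha_I\cdot\operatorname{sign}\alpha_J$. So $A_-$ satisfies (S) and (B). Now suppose that $\alpha_I=0$, and let $J$ differ from $I$ by one exchange. Then $\alpha_J\ne0$, and the signs (9) for $G_-$ on $\{I,J\}\times\{I,J\}$ are
$$\begin{bmatrix}-&-\\-&+\end{bmatrix}.$$
This violates both (S) and (B). Theorems 3, 4 and 9 complete the proof for these two settings.

For column blocks, let $Q$ be the $r\times r$ matrix whose $i$th column is $e_i+M(2p+(-1)^ie_r)$. Its determinant is $1$ modulo $M$. Put $A:=Q^{-1}X^\top$. The nonzero rows of the column block solutions of $A$ are, up to nonzero factors, the vectors $\phi_J^\top Q$. Entry $i$ of this vector has the sign of $2\alpha_J+(-1)^i$.

These signs are constant in $i$ when $\alpha_J\ne0$, and they alternate when $\alpha_J=0$. Some $\alpha_J$ is nonzero, so (C) holds exactly when no $\alpha_J$ is zero. Theorems 7 and 8 complete the proof. ∎

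## 6 Conclusion and open questions

For a generic matrix with more than one block, conditions (S), (C) and (B) describe exactly when a block solution of the corresponding type minimizes the 1-norm in all units. For arbitrary matrices they are sufficient, and they make every local minimizer globally optimal.

We have not characterized the nongeneric matrices with this property, and Remark 5 shows that they include further examples. We also do not know whether local search on the 1-norm has an exchange rule that needs only polynomially many steps under our conditions. Finally, suppose that the minors of order $r-k$ are nonnegative. Is the best block solution within a factor depending only on $k$ of the minimum 1-norm? The factor is $1$ for $k=1$ by Corollary 11, and at most $k^2$ for $k=r$ by [FL18, XFLP].
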